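# A Short Proof of the Generalization Bound for Diversity-Promoting Collaborative Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-Promoting Collaborative Metric Learning (DPCML) represents each user by several vectors. Bao et al. bound its generalization gap by $\sqrt{2d\log(3r\tilde N)/\tilde N}$, using covering numbers and a three-case bounded-difference analysis. We derive the same bound from Hoeffding's inequality and the range of the loss. For each embedding table, which is how the theorem is worded, our failure probability is polynomially small in $\tilde N$, whereas the original one decays logarithmically. A few more lines give the bound for all tables simultaneously, with the failure probability multiplied by at most $2^K$, where $K$ counts the possible user–item–item triples. The original appendix asserts a simultaneous bound with no such factor. We show that this assertion is false, and that our condition on $K$ has the right order.

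## 1 Introduction

Recommender systems are often trained on implicit feedback, such as clicks and purchases. *Collaborative Metric Learning* (CML) [1] places users and items in one Euclidean space and ranks items by their distance to the user. DPCML [2], [3] gives each user several vectors, scores an item by the nearest of them, and regularizes their spread.

The main theorem of Bao et al. [3, Thm. 1] bounds the gap between the empirical and expected DPCML risks. Its proof deals with two obstacles: loss terms that share an item are dependent, and the score contains a minimum. It estimates separately the effect of replacing a user, a positive item and a negative item. It then combines McDiarmid's inequality with a Lipschitz estimate and a covering bound. This leads to our question:

> *How much of the structure of DPCML does its generalization bound need?*

**Contributions.** It needs only the length of the interval in which the loss lies. The dependent terms belong to one user's record, so they can be averaged into a single bounded variable. The minimum causes no difficulty, since a minimum of numbers in $[0,4r^2]$ stays in $[0,4r^2]$.

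- **The theorem as stated.** The statement in [3] has the form "for every $\boldsymbol g$, with high probability". Thm. 1(a) proves it with the same error term and a better confidence level.
- **The simultaneous version.** Thm. 1(b) proves the same error term for all $\boldsymbol g$ at once. Its failure probability tends to zero as more records are drawn from fixed pools of users and items. Neither part uses a covering number or a perturbation estimate.
- **A necessary correction.** The appendix of [3] claims the simultaneous version with a failure probability that has no factor for the size of the embedding table. We do not prove that claim in general, because Prop. 1 refutes it. Corol. 1 recovers it when $K$ is small, and also for every class that satisfies the covering count used in [3].

## 2 Prior Arts

### 2.1 Generalization in Collaborative Filtering

DPCML was introduced in [2] and extended in [3]. The covering argument of those authors is the only earlier proof of the bound that we know. Single-vector CML is analyzed in [4] through a modified Rademacher complexity. For low-rank matrix prediction, the bounds of Srebro, Alon and Jaakkola [5] grow with the numbers of users and items. Prop. 1 shows that a dependence on the pools is also unavoidable here.

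### 2.2 Generalization in Ranking and Metric Learning

Both ideas in our proof are known. Treating a query and all its documents as one observation is the viewpoint of Lan et al. [6] and of the outer layer in [7]. We treat a user's record in the same way.

The union bound over subsets in Thm. 1(b) is the usual proof of the Bretagnolle–Huber–Carol inequality [8, Prop. A.6.6]. Xu and Mannor [9] used that inequality for generalization. Bellet and Habrard [10] carried it over to pair and triplet losses, and theirs is the work closest to ours in method.

Our counterexample is an instance of the familiar memorization of random labels [11]. What we add is the application of these ideas to DPCML, with the constants of [3], and the resulting correction.

## 3 Preliminary

### 3.1 Implicit Feedback Records

Users and items come from finite pools $\mathcal W$ and $\mathcal I$. The sample $\mathcal D$ consists of $m$ records, where $m$ is the number written $|\mathcal U|$ in [3]. Record $i$ contains a user $u_i$, positive items $v^+_{i1},\dots,v^+_{in_i^+}$ and negative items $v^-_{i1},\dots,v^-_{in_i^-}$. The sizes $n_i^\pm\ge1$ are fixed. The users may be random or deterministic, and they may repeat.

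### 3.2 The DPCML Objective

An embedding table $\boldsymbol g$ assigns vectors $\boldsymbol g_u^1,\dots,\boldsymbol g_u^{C_u}\in\mathbb R^d$ to each user $u$ and a vector $\boldsymbol g_v\in\mathbb R^d$ to each item $v$. The numbers $C_u\ge1$ are arbitrary, which covers both assignment strategies of [3]. The score and the diversity are

$$
s(u,v)=\min_{c}\|\boldsymbol g_u^c-\boldsymbol g_v\|^2,\qquad
\delta_{\boldsymbol g,u}=\frac1{2C_u(C_u-1)}\sum_{c\ne c'}\|\boldsymbol g_u^c-\boldsymbol g_u^{c'}\|^2,
$$

with $\delta_{\boldsymbol g,u}=0$ if $C_u=1$. Fix $\lambda>0$, $\eta\ge0$ and $\delta_1\le\delta_2$, and write $[t]_+=\max(t,0)$. The loss of a triple, including the regularizer, is

$$
f_{\boldsymbol g}(u,v,v')=[\lambda+s(u,v)-s(u,v')]_+
+\eta\big([\delta_1-\delta_{\boldsymbol g,u}]_++[\delta_{\boldsymbol g,u}-\delta_2]_+\big).
$$

The empirical risk and the generalization gap are

$$
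\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)=\frac1m\sum_{i=1}^m\frac1{n_i^+n_i^-}\sum_{j,k}f_{\boldsymbol g}(u_i,v_{ij}^+,v_{ik}^-),
\qquad
\Delta(\boldsymbol g)=\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)-\mathbb E\big[\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)\big].
$$

## 4 Methodology

### 4.1 Motivating Example

Suppose each of $m$ users chooses a favorite between two items by tossing a coin. The risk of a table fixed in advance averages $m$ independent bounded terms, so it concentrates. A table chosen after the tosses can put every user on top of the chosen item, although fresh tosses would contradict about half of these choices. We therefore treat "each table" and "all tables at once" separately.

### 4.2 The Gap as a Linear Functional

Let $\mathcal Z$ be the set of triples that occur as some $(u_i,v^+_{ij},v^-_{ik})$ with positive probability, and put $K=|\mathcal Z|\le|\mathcal W||\mathcal I|^2$. Let $\mu_i$ be the empirical distribution of the $n_i^+n_i^-$ triples of record $i$. Define the random signed measure

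$$
\nu=\frac1m\sum_{i=1}^m(\mu_i-\mathbb E\mu_i),
$$

and write $\nu(h)=\sum_{z\in\mathcal Z}h(z)\nu(z)$. The definitions give

$$
\Delta(\boldsymbol g)=\nu(f_{\boldsymbol g}),\qquad \nu(\mathcal Z)=0. \tag{1}
$$

The sample enters only through $\nu$, and the model only through $f_{\boldsymbol g}$.

## 5 Generalization Analysis

**Assumption 1 (Basic Assumptions).** The hypothesis space $\mathcal H_R$ consists of the tables whose vectors all have norm at most $r$. The $m$ records are independent.

The norm condition is Assumption 1 of [3]. Independence is implicit there: the McDiarmid step treats the users and the individual items of every record as independent variables. We allow arbitrary dependence inside a record.

With $\tilde N$ as in [3], put

$$
\tilde N=\left(4r^2\sqrt{\frac{(4+\eta)^2}{m}+\frac2{m^2}\sum_{i=1}^m\Big(\frac1{n_i^+}+\frac1{n_i^-}\Big)}\right)^{-2},
\qquad x=3r\tilde N,\qquad
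\varepsilon=\sqrt{\frac{2d\log x}{\tilde N}}.
$$

Throughout we take $x>1$, so that $\varepsilon$ is a positive real number. All proofs are in the appendices.

**Theorem 1 (Generalization Upper Bound of DPCML).** *Under Assumption 1:*

*(a) For every $\boldsymbol g\in\mathcal H_R$, with probability at least $1-2x^{-16d}$,*

$$
\Big|\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)-\mathbb E\big[\hat{\mathcal L}_{\mathcal D}(\boldsymbol g)\big]\Big|\le\sqrt{\frac{2d\log(3r\tilde N)}{\tilde N}}.
$$

*(b) With probability at least $1-2^Kx^{-16d}$, this inequality holds for all $\boldsymbol g\in\mathcal H_R$ simultaneously.*

Neither the error term nor the probabilities depend on the numbers $C_u$.

The theorem in [3] leaves "high probability" unspecified, but its proof ends with the failure probability

$$
p_0=2\left(\frac{3rB^2}{2d\log x}\right)^d=2\left(\frac{3rB}{\varepsilon}\right)^{2d}x^{-d},\qquad B=16r(4+\eta). \tag{2}
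$$

To compare with it, let $\rho(\boldsymbol g,\boldsymbol g')$ be the largest distance between corresponding vectors of two tables.

**Corollary 1 (The Original Confidence Level).** *Under Assumption 1, a class $\mathcal G\subseteq\mathcal H_R$ satisfies $\mathbb P[\sup_{\boldsymbol g\in\mathcal G}|\Delta(\boldsymbol g)|>\varepsilon]\le p_0$ in each of the following cases:*

1. *$\mathcal G$ is a single table.*
2. *$\mathcal G=\mathcal H_R$ and $K\le21\,d\log x$.*
3. *$\mathcal G$ is covered by at most $(3rB/\varepsilon)^{2d}$ balls of $\rho$-radius $\varepsilon/B$ with centers in $\mathcal H_R$.*

**Remark 1.** The proof in [3] uses the count in case 3 for $\mathcal G=\mathcal H_R$. That count accounts for one user vector and one item vector, whereas a table has $\sum_uC_u+|\mathcal I|$ free vectors. Case 3 is therefore what that argument supports. The next result shows that no argument can give $p_0$ for all of $\mathcal H_R$ without a further condition.

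**Proposition 1 (The Dependence on $K$ Is Necessary).** *Fix $d,r,\lambda,\eta,\delta_1,\delta_2$ and any number of vectors per user. Let $m=kn$ for positive integers $k,n$. There is a law of independent records with two items, $n_i^\pm=1$ and $K=2k$ such that:*

*(a) If $n=1$, then $\sup_{\boldsymbol g\in\mathcal H_R}|\Delta(\boldsymbol g)|\ge2r^2$ for every sample.*

*(b) If $K>240(4+\eta)^2d\log x$, then $\sup_{\boldsymbol g\in\mathcal H_R}|\Delta(\boldsymbol g)|>\varepsilon$ with probability at least $1-16/K$.*

*The law can be chosen with deterministic users. Alternatively, it can be chosen with all user and item variables mutually independent.*

**Remark 2.** In (a), the $m$ users are distinct, as in [3]. Both $\varepsilon$ and $p_0$ tend to zero as $m\to\infty$, yet the simultaneous bound eventually fails with probability one. When $\delta_1=0$, it fails even at an empirical risk minimizer. Part (b) and Corol. 1 show that, for fixed $\eta$, the largest $K$ for which the simultaneous bound is guaranteed has order $d\log x$.

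## 6 Conclusion

The DPCML bound follows from one range estimate and Hoeffding's inequality applied to whole records. It holds for each table with no restriction on the pools. It holds for all tables at once when $K\le21\,d\log(3r\tilde N)$, and this order cannot be improved in general. For larger pools, a guarantee for trained embeddings needs a larger error term or additional assumptions.

## Appendix A: The Generalization Bound and Its Proof

This appendix is the entire proof of Thm. 1. Put $b=2r^2(4+\eta)$.

### A.1 Preliminary Lemma

**Lemma 1 (Hoeffding's Inequality [12, Thm. 2]).** *If $X_1,\dots,X_m$ are independent and each takes values in an interval of length $b$, then for $t>0$,*

$$
\mathbb P\Big[\frac1m\sum_{i}(X_i-\mathbb EX_i)>t\Big]\le e^{-2mt^2/b^2}.
$$

### A.2 Key Lemma

**Lemma 2 (Range of the Loss).** *For every $\boldsymbol g\in\mathcal H_R$, the values of $f_{\boldsymbol g}$ lie in an interval of length $b$.*

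*Proof.* All squared distances lie in $[0,4r^2]$. Hence $s(u,v)-s(u,v')\in[-4r^2,4r^2]$ and $\delta_{\boldsymbol g,u}\in[0,2r^2]$. The hinge term therefore varies by at most $8r^2$. The regularizer is $\eta$ times the distance from $\delta_{\boldsymbol g,u}$ to $[\delta_1,\delta_2]$, so it varies by at most $2r^2\eta$. ∎

### A.3 Proof of the Main Result

**Restatement of Theorem 1.** *(a) $\mathbb P[|\Delta(\boldsymbol g)|>\varepsilon]\le2x^{-16d}$ for each $\boldsymbol g\in\mathcal H_R$. (b) $\mathbb P[\sup_{\boldsymbol g\in\mathcal H_R}|\Delta(\boldsymbol g)|>\varepsilon]\le2^Kx^{-16d}$.*

*Proof.* **Step 1.** Dropping the sum in the definition of $\tilde N$ gives $\tilde N\le m/(4b^2)$. Fix any function $h$ on $\mathcal Z$ with values in an interval of length $b$. The averages $\mu_i(h)$ are independent and lie in the same interval, so Lem. 1 gives

$$
\mathbb P[\nu(h)>t]\le e^{-2mt^2/b^2}\le e^{-8\tilde Nt^2}. \tag{3}
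$$

At $t=\varepsilon$ the right side equals $x^{-16d}$. By (1) and Lem. 2, the choices $h=\pm f_{\boldsymbol g}$ prove (a).

**Step 2.** Since $\nu(\mathcal Z)=0$, adding a constant to $f_{\boldsymbol g}$ does not change $\nu(f_{\boldsymbol g})$. By Lem. 2 we may thus assume $0\le f_{\boldsymbol g}\le b$. The set $A_+=\{z:\nu(z)>0\}$ does not depend on $\boldsymbol g$, and

$$
-b\,\nu(A_+)=b\,\nu(\mathcal Z\setminus A_+)\le\nu(f_{\boldsymbol g})\le b\,\nu(A_+).
$$

So if $\sup_{\boldsymbol g}|\Delta(\boldsymbol g)|>\varepsilon$, then $\nu(b\mathbf 1_A)>\varepsilon$ for one of the $2^K$ subsets $A\subseteq\mathcal Z$. By (3), this has probability at most $x^{-16d}$ for each fixed $A$. A union bound proves (b). ∎

## Appendix B: Proofs for the Confidence Level and Its Limits

### B.1 Proof of Corol. 1

Lem. 2 gives $|\Delta(\boldsymbol g)|\le b$ for every sample, so we may assume $\varepsilon<b$. Then $3rB/\varepsilon>3rB/b=24$, and (2) gives $p_0>2x^{-d}$.

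Case 1 now follows from Thm. 1(a). Case 2 follows from Thm. 1(b), since $2^K\le x^{21d\log2}\le x^{15d}$.

For case 3, suppose $\rho(\boldsymbol g,\boldsymbol g')\le\sigma:=\varepsilon/B$. The distance between two vectors of a table is at most $2r$, and it changes by at most $2\sigma$ on passing from $\boldsymbol g$ to $\boldsymbol g'$. Its square therefore changes by at most $8r\sigma$. Each score changes by at most $8r\sigma$ and each diversity by at most $4r\sigma$, so

$$
|f_{\boldsymbol g}-f_{\boldsymbol g'}|\le4r(4+\eta)\sigma=\varepsilon/4,\qquad|\Delta(\boldsymbol g)-\Delta(\boldsymbol g')|\le\varepsilon/2.
$$

Thus, if $\sup_{\mathcal G}|\Delta|>\varepsilon$, some center $\boldsymbol g'$ has $|\Delta(\boldsymbol g')|>\varepsilon/2$. By (3) at $t=\varepsilon/2$ and a union bound, the probability of this is at most

$$
2(3rB/\varepsilon)^{2d}x^{-4d}=p_0\,x^{-3d}\le p_0.\qquad∎
$$

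### B.2 Proof of Prop. 1

**Step 1: the sample.** Split the records into $k$ groups of size $n$. Let $\xi_1,\dots,\xi_m$ be independent uniform signs, and let $S_j$ be their sum over group $j$. Call the items $p$ and $q$.

If $\xi_i=1$, record $i$ of group $j$ is the triple $(w_j,p,q)$. If $\xi_i=-1$, it is

- $(w_j,q,p)$ in the version with deterministic users;
- $(w_j',p,q)$ in the version with mutually independent variables.

All the users $w_j,w_j'$ are distinct. In both versions $K=2k$.

**Step 2: the tables.** Fix a unit vector $\boldsymbol e$ and signs $\theta_1,\dots,\theta_k$. Put $\boldsymbol g_p=-r\boldsymbol e$ and $\boldsymbol g_q=r\boldsymbol e$. Place all vectors of $w_j$ at $\theta_jr\boldsymbol e$, and all vectors of $w_j'$ at $-\theta_jr\boldsymbol e$.

Every diversity is zero, so the regularizer is constant. In both versions, record $i$ of group $j$ has hinge loss $[\lambda+4r^2\theta_j\xi_i]_+$. Its two possible values differ by

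$$
\gamma=\lambda+4r^2-[\lambda-4r^2]_+\ge4r^2.
$$

Hence $\Delta(\boldsymbol g)=\frac{\gamma}{2m}\sum_j\theta_jS_j$. Choosing $\theta_j$ so that $\theta_jS_j=-|S_j|$ gives

$$
\sup_{\boldsymbol g\in\mathcal H_R}|\Delta(\boldsymbol g)|\ge\frac{2r^2}{m}\,T,\qquad T=\sum_{j=1}^k|S_j|. \tag{4}
$$

If $n=1$, then $T=m$, which proves (a). In that case every hinge term takes its least possible value $[\lambda-4r^2]_+$. When $\delta_1=0$ the regularizer also vanishes, so this table minimizes the empirical risk, as claimed in Remark 2.

**Step 3: general $n$.** We use the classical fourth-moment argument for Khintchine's inequality. We have $\mathbb ES_j^2=n$ and $\mathbb ES_j^4=3n^2-2n\le3n^2$. Hölder's inequality gives

$$
n\le(\mathbb E|S_j|)^{2/3}(\mathbb ES_j^4)^{1/3},\qquad\text{so}\qquad\mathbb E|S_j|\ge\sqrt{n/3}.
$$

Therefore $\mathbb ET\ge k\sqrt{n/3}$ and $\operatorname{Var}T\le2kn/3$. By Chebyshev's inequality, $T\ge\frac k2\sqrt{n/3}$ with probability at least $1-8/k=1-16/K$. On this event, (4) yields

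$$
\sup_{\boldsymbol g\in\mathcal H_R}|\Delta(\boldsymbol g)|^2\ge\frac{r^4K}{6m}.
$$

On the other hand, $n_i^\pm=1$ gives

$$
\varepsilon^2=\frac{32r^4\big((4+\eta)^2+4\big)\,d\log x}{m}\le\frac{40r^4(4+\eta)^2d\log x}{m}.
$$

This is smaller than $r^4K/(6m)$ when $K>240(4+\eta)^2d\log x$, which proves (b). ∎
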